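# Almost-Sure Last-Iterate Rates of 1/2-Tsallis-INF in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bandits, the last iterate of 1/2-Tsallis-INF has expected simple regret of order $1/t$. We determine what happens along a single run, for any number of arms and any learning rate $\alpha/\sqrt t$, with ties allowed. When the optimal mean loss is positive, the almost-sure rate is $(\log\log t)^2/t$, and we compute its exact constant. We give exact integral tests for how large and how small the probability of a suboptimal arm becomes, and for how small the probability of a tied optimal arm becomes. We also show that one factor of $\log\log t$ is unavoidable for a class of policies that covers all nonincreasing learning rates with polynomially sublinear regret. The other factor is removed by a learning rate of order $(t\log\log t)^{-1/2}$.

## 1 Introduction

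The multi-armed bandit problem has a stochastic version (Lai and Robbins, 1985) and an adversarial version (Auer et al., 2002). Follow-the-Regularized-Leader (FTRL) with the 1/2-Tsallis entropy, known as 1/2-Tsallis-INF, has regret of the optimal order in both (Zimmert and Seldin, 2021).

Zhan, Han and Zhang (2025) studied the distribution $p_t$ that this algorithm samples from in a given round. For the learning rate $\alpha/\sqrt t$ with $\alpha<1$, they proved that its expected simple regret is $O(t^{-1})$. For a unique optimal arm, they also proved that its expected Bregman divergence from the optimum is $O(t^{-1/2})$, and that both exponents are tight.

These bounds average over runs, whereas a learner sees only one run. The difference matters here. An arm with probability about $1/t$ receives loss estimates of size about $t$, so one observation can change its probability by a constant factor, however late it arrives. This leads to our question:

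> *How fast does the last iterate converge along a single run, and which learning rate makes it fastest?*

### 1.1 Contribution

Suppose that the optimal mean loss is positive, and let $m_i$ be the second moment of the loss of arm $i$.

1. **A law of the iterated logarithm.** The pathwise simple regret has exact upper order $(\log\log t)^2/t$, and the Bregman divergence has exact upper order $\log\log t/\sqrt t$. We find both constants and an integral test for each suboptimal arm.
2. **Starvation.** A second integral test describes how small the probabilities of any set of suboptimal arms become simultaneously. For example, $\liminf_t (t\log t)\,p_{t,i}$ is infinite if $\alpha^2m_i<8$ and zero otherwise. A third test covers tied optimal arms.
3. **The best pathwise rate.** No nonincreasing learning rate with polynomially sublinear regret has a pathwise rate better than $\log\log t/t$. We give a learning rate that attains this order.

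### 1.2 Related Works

**Last iterates of Tsallis-INF.** Besides Zhan et al. (2025), Ito et al. (2025) bound the expected Bregman divergence in zero-sum games. Zhan et al. (2026) bound the probability that the empirical leader is suboptimal.

The closest work is Riou and Honda (2026). For two arms, they show that the normalized estimated gap converges in distribution to the stationary law of a piecewise-deterministic Markov process, and they obtain the exact regret constant. They also observe that this gap returns to every neighborhood of zero, although the stationary mass there is exponentially small. In our notation, $\limsup_t tp_{t,i}=\infty$. The process in Appendix C, its Lyapunov function and its ergodicity are due to them. We add sharp estimates of its stationary density and a many-arm comparison accurate enough for rare events. To our knowledge, the exact almost-sure rate was unknown even for two arms.

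**Single-run behavior.** Fan and Glynn (2022) prove strong laws and central limit theorems for the cumulative regret of UCB and Thompson sampling. Our upper envelope uses the Cramér–Lundberg exponent, as in the extreme-value theory of queues (Iglehart, 1972). Deriving integral tests from excursions goes back to Motoo (1959). Menshikov, Popov and Wade (2017) develop the Lyapunov-function approach to such bounds.

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 explains the proofs, Section 5 proves the result on the best rate, and Section 6 concludes. The appendices contain all remaining proofs.

## 2 Preliminaries

### 2.1 The Problem Setting and Notation

There are $d$ arms, and the loss vectors $\ell_t\in[0,1]^d$ are i.i.d. In round $t$ the learner draws $I_t\sim p_t$ and observes $\ell_{t,I_t}$. Let $X_i$ have the law of $\ell_{t,i}$, and put
$$\mu_i=\mathbb EX_i,\qquad m_i=\mathbb EX_i^2,\qquad \mu_*=\min_i\mu_i,\qquad \Delta_i=\mu_i-\mu_* .$$
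Let $\mathcal O$ be the set of optimal arms and $\mathcal S\neq\varnothing$ its complement. For $i\in\mathcal S$, define
$$\phi_i(a)=\mathbb Ee^{-aX_i}-1+a\mu_* .$$
This function is strictly convex, with $\phi_i(0)=0$ and $\phi_i'(0)=-\Delta_i$. If $\mu_*>0$, it has a unique positive root $\vartheta_i$. If $\mu_*=0$, set $\vartheta_i=\infty$. Since $\phi_i(a)\le-a\Delta_i+a^2m_i/2$ for $a\ge0$, we have $\vartheta_i\ge2\Delta_i/m_i$.

**Notation.** We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history *before* round $t$, and stopping times refer to this filtration. The positive constants $C,\delta$ may change between lines. They may depend on the instance, on $\alpha$ and on objects already fixed, but never on time. "Large $t$" means beyond a deterministic threshold, and "i.o." means infinitely often. Throughout, $\psi$ is a deterministic nondecreasing function tending to infinity.

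### 2.2 FTRL Policy

Let $\hat\ell_{t,j}=\ell_{t,j}\mathbf 1\{I_t=j\}/p_{t,j}$ and $\hat L_t=\sum_{s<t}\hat\ell_s$. The algorithm plays the probability vector
$$p_t=\arg\min_p\ \eta_t\langle p,\hat L_t\rangle+\Psi(p),\qquad \Psi(p)=-4\sum_j\sqrt{p_j}.$$
Put $\tau_t=4/\eta_t^2$ and $c_t=t/\tau_t$. We consider two schedules:

- The **standard schedule** is $\eta_t=\alpha/\sqrt t$, for any $\alpha>0$. Here $c_t=c:=\alpha^2/4$.
- The **slowed schedule** is $\eta_t=\sqrt{8/(t\log\log(t+15))}$. Here $c_t=2/\log\log(t+15)$.

The optimality conditions give a normalizer $\lambda_t<\min_j\hat L_{t,j}$ such that
$$p_{t,j}=\tau_t/G_{t,j}^2,\qquad G_{t,j}=\hat L_{t,j}-\lambda_t .$$
Our main coordinates are $U_t=(U_{t,i})_{i\in\mathcal S}$, where
$$U_{t,i}=\frac{2\sqrt{p_{t,i}}}{\eta_t}=\frac{\tau_t}{G_{t,i}},\qquad\text{so that}\qquad tp_{t,i}=c_tU_{t,i}^2. \tag{1}$$
We also write $Q_t=\sum_{i\in\mathcal S}U_{t,i}$, $\bar p_t=\sum_{i\in\mathcal S}p_{t,i}$ and $\xi_t=\lambda_{t+1}-\lambda_t$. Define
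$$T(u,x)=\frac{u^2}{u+x}=u-x+\frac{x^2}{u+x}.$$
Let $\tilde U_i=T(U_{t,i},\ell_{t,i})$ if $I_t=i$, and $\tilde U_i=U_{t,i}$ otherwise. Since $p_{t,i}G_{t,i}=U_{t,i}$, the update is exactly
$$U_{t+1,i}=\frac{\tau_{t+1}}{\tau_t}\cdot\frac{\tilde U_i}{1-\tilde U_i\xi_t/\tau_t}. \tag{2}$$

We measure the last iterate by
$$r_t=\sum_i\Delta_ip_{t,i},\qquad B_t=\min_{q:\ \operatorname{supp}q\subseteq\mathcal O}D_\Psi(q,p_t),$$
where $q$ is a probability vector and $D_\Psi(q,p)=2\sum_j(\sqrt{q_j}-\sqrt{p_j})^2/\sqrt{p_j}$. Zhan et al. (2025) study $\mathbb Er_t$ and, for a unique optimal arm, $\mathbb EB_t$. Taking $q$ proportional to $p_t$ on $\mathcal O$ shows that
$$\eta_tQ_t\le B_t\le\eta_tQ_t+C\bar p_t^{\,2}\qquad\text{when }\bar p_t\le1/2. \tag{3}$$

## 3 Main Results

Theorems 3.1–3.4 concern the standard schedule. In each integral test, the event has probability zero when the integral converges.

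### 3.1 Upper Envelopes

**Theorem 3.1 (Law of the iterated logarithm).** *Suppose that $\mu_*>0$. Almost surely, the sequence $U_t/\log\log t$ is bounded and its set of limit points is*
$$\Big\{x\in[0,\infty)^{\mathcal S}:\ \sum_{i\in\mathcal S}\vartheta_ix_i\le1\Big\}.$$
*Consequently, almost surely,*
$$\limsup_{t\to\infty}\frac{t\,r_t}{(\log\log t)^2}=\frac{\alpha^2}4\max_{i\in\mathcal S}\frac{\Delta_i}{\vartheta_i^2},\qquad\limsup_{t\to\infty}\frac{\sqrt t\,B_t}{\log\log t}=\frac{\alpha}{\min_{i\in\mathcal S}\vartheta_i}.$$

For comparison, Zhan et al. (2025) prove that $t\,\mathbb Er_t\ge\alpha^{-2}\sum_{i\in\mathcal S}\Delta_i^{-1}$ for large $t$, when $\alpha<1$ and the optimal arm is unique. That bound sums over arms and decreases in $\alpha$. The pathwise constant is a maximum over arms and increases in $\alpha$. It is at most $\alpha^2/(16\min_{i\in\mathcal S}\Delta_i)$, whatever the number of arms.

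For a single arm we can say more. When $\mu_*>0$, define
$$b_i=\vartheta_i\,\frac{4/\alpha^2+\mathbb E[X_i^2e^{-\vartheta_iX_i}]}{\phi_i'(\vartheta_i)}.$$

**Theorem 3.2 (Upper integral test).** *Let $i\in\mathcal S$. If $\mu_*>0$, then*
$$\mathbb P\Big(p_{t,i}\ge\frac{\alpha^2\psi(t)^2}{4t}\ \text{ i.o.}\Big)=1\iff\int^\infty\psi(t)^{b_i}e^{-\vartheta_i\psi(t)}\,\frac{dt}t=\infty .$$
*If $\mu_*=0$, then $\limsup_t\,tp_{t,i}/\log\log t=2/\mathbb P(X_i>0)$ almost surely.*

Thus, for $\mu_*>0$, the inequality $\vartheta_iU_{t,i}\ge\log\log t+\beta\log\log\log t$ holds infinitely often exactly when $\beta\le b_i+1$.

### 3.2 Lower Envelopes

Define $\kappa_i=\log_2(\alpha^2m_i/16)$ and $\kappa_A=\sum_{i\in A}\kappa_i$.

**Theorem 3.3 (Starvation of suboptimal arms).** *For every nonempty $A\subseteq\mathcal S$,*
$$\mathbb P\Big(\max_{i\in A}p_{t,i}\le\frac1{t\psi(t)}\ \text{ i.o.}\Big)=1\iff\int^\infty\frac{(\log\psi(t))^{\kappa_A}}{\psi(t)^{|A|}}\,\frac{dt}t=\infty .$$

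Taking $A=\{i\}$ and $\psi$ a multiple of $\log t$ gives the threshold $\alpha^2m_i=8$ stated in the introduction. Taking $A=\mathcal S$ describes the best rounds of a run:
$$\liminf_{t\to\infty}\frac{\log(t\,r_t)}{\log\log t}=-\frac1{|\mathcal S|}\quad\text{almost surely.}$$

**Theorem 3.4 (Starvation of tied optimal arms).** *Suppose that $\mu_*>0$ and $|\mathcal O|\ge2$. For every $j\in\mathcal O$,*
$$\mathbb P\Big(p_{t,j}\le\frac1{\psi(t)}\ \text{ i.o.}\Big)=1\iff\int^\infty\psi(t)^{-\frac12-\frac2{\alpha^2m_j}}\,\frac{dt}t=\infty .$$

Let $e_j$ be the point mass on arm $j$. Since $D_\Psi(e_j,p_t)=2p_{t,j}^{-1/2}+O(1)$, Theorem 3.4 implies
$$\limsup_{t\to\infty}\frac{\log D_\Psi(e_j,p_t)}{\log\log t}=\frac{\alpha^2m_j}{4+\alpha^2m_j}\quad\text{almost surely.}$$
So under ties, the divergence from the optimal face tends to zero, while the divergence from each optimal vertex is unbounded.

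### 3.3 The Best Pathwise Rate

Call a policy *monotone* if $p_{t+1,i}\ge\min\{p_{t,i},1/d\}$ whenever $I_t\ne i$. Such a policy lowers a small probability only after playing that arm.

**Theorem 3.5.**

1. *Consider a monotone policy whose pseudo-regret over $n$ rounds is $O(n^\gamma)$ on every stochastic instance, where $\gamma<1$ may depend on the instance. If $\mu_*>0$, then almost surely, for every $i\in\mathcal S$,*
$$\limsup_{t\to\infty}\frac{t\,p_{t,i}}{\log\log t}\ge1 .$$
2. *1/2-Tsallis-INF is monotone for every nonincreasing sequence of learning rates, including data-dependent ones.*
3. *Under the slowed schedule, almost surely, for every $i\in\mathcal S$,*
$$\limsup_{t\to\infty}\frac{t\,p_{t,i}}{\log\log t}\le\frac8{\Delta_i^2}.$$

Hence $\log\log t/t$ is the optimal pathwise order in this class, and no choice of $\alpha$ in the standard schedule attains it when $\mu_*>0$. For the slowed schedule, the usual FTRL bound gives adversarial regret $O(\sqrt{dn\log\log n})$.

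## 4 Proof Strategy

This section gives intuition only. Under the standard schedule, Eq. (2) suggests that $U_{t,i}$, viewed in the time $\log t$, has generator
$$\mathcal L_if=(1+c\mu_*u)\,\mathsf Df+\mathcal J_if, \tag{4}$$
where
$$\mathsf Df(u)=uf'(u),\qquad \mathcal J_if(u)=cu^2\,\mathbb E\big[f(T(u,X_i))-f(u)\big].$$
The three integral tests come from three different mechanisms.

**Large probabilities behave like a queue.** When $u$ is large, a pull subtracts about $X_i$ from it. Between pulls it gains about $\mu_*$ times an exponential variable. This random walk has Cramér–Lundberg exponent $\vartheta_i$, so over about $\log t$ pulls its maximum is about $\vartheta_i^{-1}\log\log t$. Eq. (1) then squares this factor.

**Small probabilities arise by repeated squaring.** When $u$ is small, a pull with loss $x$ sends it to about $u^2/x$. Reaching a level $v$ takes about $\log_2\log(1/v)$ such steps. Each step contributes a factor $cm_i/4$ to the stationary density, which produces the exponent $\kappa_i$.

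**Tied arms diffuse.** For a tied optimal arm, $p_{t,j}^{-1/2}$ behaves at large values like a geometric Brownian motion with drift $-1/2$ and variance parameter $cm_j$.

The events that decide the tests have probabilities that are negative powers of $\log t$. The errors in Eq. (4) are negative powers of $t$, so they do not affect the tests. Appendix A proves this error bound. Appendix B uses it to prove Theorems 3.2 and 3.4. Appendix C treats simultaneous events and proves Theorems 3.1 and 3.3.

## 5 Proof of Theorem 3.5

**Part 1.** Let $N(n)$ be the number of pulls of arm $i$ in $n$ rounds. We first bound it from below by a change of measure, following Lai and Robbins (1985).

Multiply the successive losses observed from arm $i$ by independent Bernoulli variables of mean $\varepsilon=\mu_*/2$. This defines an instance $\mathbb P'$ in which $i$ is the unique optimal arm. If the first $k$ multipliers equal one, the two runs make the same choices up to and including the $(k+1)$th pull of $i$. Therefore, for $k\le n/2$,
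$$\varepsilon^k\,\mathbb P(N(n)\le k)\le\mathbb P'(N(n)\le k)\le Cn^{\gamma-1}.$$
Take $k=\lfloor\delta\log n\rfloor$ with $\delta$ small, and apply Borel–Cantelli along powers of two. After decreasing $\delta$, we obtain $N(n)\ge\delta\log n$ eventually, almost surely.

We may generate the pulls of arm $i$ from i.i.d. standard exponential variables $E_n$. The $n$th pull occurs in the first round $\sigma_n$ for which
$$\sum_{\sigma_{n-1}<t\le\sigma_n}-\log(1-p_{t,i})\ge E_n .$$
Almost surely $E_n\ge\log n$ infinitely often. The bound on $N$ also gives $\log n\ge\log\log\sigma_n-C$ eventually.

If $p_{t,i}\not\to0$, the claim is immediate. Otherwise, $p_{t,i}$ is nondecreasing on $(\sigma_{n-1},\sigma_n]$ for all sufficiently large $n$. The displayed sum is then at most $(1+o(1))\sigma_np_{\sigma_n,i}$, which proves the claim.

**Part 2.** Adding a loss to another arm raises the normalizer, and hence raises $p_i$. Next fix the losses and increase $\tau$. By Eq. (5) below,
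$$\partial_\tau\log p_i=\frac1\tau\Big(1-\frac{\sqrt{p_i}}{\sum_jp_j^{3/2}}\Big).$$
This is nonnegative when $p_i\le1/d$, because $\sum_jp_j^{3/2}\ge d^{-1/2}$. Neither operation decreases $\min\{p_i,1/d\}$.

**Part 3.** Let $W_t=\exp(\Delta_iU_{t,i})$. Since $\phi_i(\Delta_i)\le-\Delta_i^2/2$, Lemma A.3 gives, for large $t$ and small $\bar p_t$,
$$\frac{\mathbb E_tW_{t+1}}{W_t}-1\le\frac{\Delta_iU_{t,i}}t\Big[1+c_t+\varepsilon-\Big(\frac{\Delta_i}2-\varepsilon\Big)c_tU_{t,i}\Big].$$
Fix $\varepsilon'>0$ and take $\varepsilon$ small enough. The right side is then nonpositive unless $\Delta_iU_{t,i}\le(1+\varepsilon')\log\log t$. Hence
$$\mathbb E_tW_{t+1}\le W_t+(\log t)^{1+2\varepsilon'}/t .$$
Apply Lemma A.2 from a large deterministic time until $\bar p_t$ ceases to be small, with $H_t=K(\log t)^{2+3\varepsilon'}$, and let $K\to\infty$. Since $\bar p_t\to0$ by Lemma A.4, we get $W_t=O((\log t)^{2+3\varepsilon'})$ almost surely. Thus $\limsup_t\Delta_iU_{t,i}/\log\log t\le2$, and Eq. (1) completes the proof. ∎

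## 6 Concluding Remarks

When $\mu_*>0$, almost every run of 1/2-Tsallis-INF repeatedly exceeds the $1/t$ rate by a factor of order $(\log\log t)^2$. One of the two factors is forced by monotonicity, and the other comes from the standard tuning. The results are asymptotic for a fixed instance and do not say when the envelopes become visible. We have not determined the best constant in Theorem 3.5. We also do not know whether a monotone policy can attain that pathwise order with $O(\sqrt{dn})$ adversarial regret.

# Appendix

## A Important Facts

### A.1 The normalizer

Lemmas A.1, A.3 and A.4(1) hold for both schedules. Define
$$w_{t,j}=\frac{p_{t,j}^{3/2}}{\sum_kp_{t,k}^{3/2}}\in\big[p_{t,j}^{3/2},\sqrt d\,p_{t,j}^{3/2}\big],\qquad\omega_t=\tau_t^{-1/2}+\sqrt{\tau_{t+1}}-\sqrt{\tau_t}.$$
Then $\omega_t\to0$, and $\omega_t=O(t^{-1/2})$ for the standard schedule.

**Lemma A.1.** *We have $-C\omega_t\le\xi_t\le C$ and*
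$$\mathbb E_t\xi_t=\mu_*+\sum_iw_{t,i}\Delta_i+O(\omega_t).$$
*Moreover, $\liminf_t\bar p_t=0$ almost surely.*

*Proof.* The normalizer $\lambda(L,\tau)$ solves $\sum_j(L_j-\lambda)^{-2}=1/\tau$. Implicit differentiation gives
$$\partial_j\lambda=w_j,\qquad\partial_j^2\lambda=-3\sum_k\frac{w_k(\mathbf 1\{k=j\}-w_j)^2}{G_k},\qquad\partial_\tau\lambda=-\frac1{2\sqrt\tau\sum_kp_k^{3/2}}. \tag{5}$$
Since $G_k\ge\sqrt\tau$, we have $-3w_j/\sqrt\tau\le\partial_j^2\lambda\le0$.

If $I_t=j$, then $L_j$ increases by $y=\ell_{t,j}/p_{t,j}$, and $w_j$ decreases along the way. The resulting increase of $\lambda$ lies in $[0,w_{t,j}y]\subseteq[0,\sqrt d]$. It falls short of $w_{t,j}y$ by at most $\frac32w_{t,j}y^2/\sqrt{\tau_t}$. The expected shortfall is at most $\frac32\tau_t^{-1/2}\sum_jw_{t,j}/p_{t,j}\le C\omega_t$. Changing $\tau_t$ to $\tau_{t+1}$ lowers $\lambda$ by at most $\sqrt d\,\omega_t$. This proves the claims about $\xi_t$.

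For $j\in\mathcal O$ we have $\mathbb E\lambda_n\le\mathbb E\hat L_{n,j}=(n-1)\mu_*$. Hence $\sum_{t<n}\sum_i\Delta_i\mathbb Ew_{t,i}=o(n)$, and Fatou's lemma gives the last claim. ∎

### A.2 Exponential Lyapunov estimates

**Lemma A.2.** *Let $W_t\ge0$ be adapted, and let $\sigma\le\zeta$ be stopping times with $\sigma$ finite. Suppose that $\mathbb E_tW_{t+1}\le W_t+\beta_t$ for $\sigma\le t<\zeta$, with deterministic $\beta_t\ge0$. For every deterministic nondecreasing $H_t>0$,*
$$\mathbb P_\sigma\big(W_t\ge H_t\text{ for some finite }t\in[\sigma,\zeta]\big)\le\frac{W_\sigma}{H_\sigma}+\sum_{t\ge\sigma}\frac{\beta_t}{H_t}.$$

*Proof.* We may assume that the sum is finite. Apply Ville's maximal inequality to the nonnegative supermartingale $W_t/H_t+\sum_{s\ge t}\beta_s/H_s$, stopped at $\zeta$. ∎

**Lemma A.3.** *Fix $a\in[0,\infty)^{\mathcal S}$ and $\varepsilon>0$, and let $W_t=e^{\langle a,U_t\rangle}$. There is $\varepsilon_0>0$ such that, for large $t$, on $\{\bar p_t\le\varepsilon_0\}$,*
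$$\frac{\mathbb E_tW_{t+1}}{W_t}-1\le\sum_{i\in\mathcal S}\Big[p_{t,i}\big(\phi_i(a_i)+\varepsilon a_i\big)+a_i(1+c_t+\varepsilon)\frac{U_{t,i}}t\Big].$$

*Proof.* Put
$$J=\langle a,\tilde U-U_t\rangle\le0,\qquad R=\langle a,U_{t+1}-\tilde U\rangle,\qquad\Sigma=\sum_ia_i\Big(p_{t,i}+\frac{U_{t,i}}t\Big).$$
Then $W_{t+1}/W_t-1=(e^J-1)+e^J(e^R-1)$. All $o(1)$ terms below are uniform over histories.

We have $U_{t,i}\le\sqrt{\tau_t}$ and $\tau_{t+1}/\tau_t=1+(1+o(1))/t$. So Eq. (2) gives $|R|\le C\Sigma$, and also $\Sigma\le C\bar p_t+o(1)$. On $\{I_t\in\mathcal O\}$ we have $J=0$ and
$$R=\sum_ia_i\big(U_{t,i}/t+p_{t,i}\xi_t\big)+o(1)\Sigma .$$
The complementary event has probability $\bar p_t$. By Lemma A.1,
$$\mathbb E_t\big[e^J(e^R-1)\big]\le\sum_ia_i\big(U_{t,i}/t+p_{t,i}\mu_*\big)+(C\bar p_t+o(1))\Sigma .$$
Next, $u-T(u,x)\ge\max\{0,x-1/u\}$ implies
$$\mathbb E_t[e^J-1]\le\sum_ip_{t,i}\big(\mathbb Ee^{-a_iX_i}-1+a_i/U_{t,i}\big).$$
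Add the two bounds and use $p_{t,i}/U_{t,i}=c_tU_{t,i}/t$. ∎

Let $\mathcal E_t=\{Q_t\le\log t\}$, and let $\mathcal B_t$ be the event that $\mathcal E_s$ fails for some $s\ge t$.

**Lemma A.4.**

1. *For both schedules, $\bar p_t\to0$ almost surely.*
2. *For the standard schedule and $0<a_i<\vartheta_i$, we have $\limsup_t\langle a,U_t\rangle/\log\log t\le1$ almost surely. In particular, $\mathbb P(\mathcal B_t)\to0$.*
3. *For the standard schedule and large $t$, we have $\mathbb P_t(\mathcal B_t)\le t^{-\delta}$ on $\{Q_t\le\sqrt{\log t}\}$.*

*Proof.* Fix $0<a_i<\vartheta_i$ and let $a_-=\min_ia_i$. Choose $\varepsilon$ so that $\phi_i(a_i)+\varepsilon a_i<0$ for all $i$. The bound in Lemma A.3 is then at most $(CQ_t-\delta c_tQ_t^2)/t$, which is positive only if $Q_t\le C/c_t$. So for large $t$,
$$\mathbb E_tW_{t+1}\le W_t+e^{C/c_t}/t\qquad\text{on }\{\bar p_t\le\varepsilon_0\}.$$
We apply Lemma A.2 three times, with $\zeta$ the first $t\ge\sigma$ at which $\bar p_t>\varepsilon_0$. Note that $\sqrt{\tau_t\bar p_t}\le Q_t\le\sqrt{d\tau_t\bar p_t}$.

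For (1), take $H_t=\exp(a_-\sqrt{\varepsilon_0\tau_t})$, so that $W_\zeta\ge H_\zeta$ if $\zeta<\infty$. Choose $\varepsilon_1$ so small that $\bar p_t\le\varepsilon_1$ implies $W_t\le\sqrt{H_t}$. Let $\sigma$ be the first $t\ge n$ with $\bar p_t\le\varepsilon_1$, which is finite by Lemma A.1. Lemma A.2 gives $\mathbb P(\zeta<\infty)\to0$ as $n\to\infty$. Since $\varepsilon_0$ can be arbitrarily small, (1) follows.

For (2), take $\sigma$ deterministic and $H_t=K(\log t)^{1+\varepsilon'}$, and let $K\to\infty$. Together with (1), this gives $W_t=O((\log t)^{1+\varepsilon'})$ almost surely, for every $\varepsilon'>0$.

For (3), take $\sigma=t$ and $H_s=s^{a_-}$. The first failure of $\mathcal E_s$ occurs no later than $\zeta$, and at that time $W_s\ge H_s$. Its probability is at most $(e^{C\sqrt{\log t}}+C)\,t^{-a_-}$. ∎

### A.3 One-step approximation

From now on the schedule is standard. On $\mathcal E_t$, Lemma A.1 gives
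$$\mathbb E_t\xi_t=\mu_*+O(t^{-1/2}). \tag{6}$$
Let $\mathcal L=\sum_i\mathcal L_i$, where $\mathcal L_i$ from Eq. (4) acts on coordinate $i$, and let $\mathsf D_i=u_i\partial_i$.

**Lemma A.5.** *Let $t$ be large and let $\mathcal E_t$ hold. Suppose that $F$ is $C^2$, with $|\mathsf D_iF|,|\mathsf D_i\mathsf D_jF|\le M$ on $\prod_i(0,U_{t,i}+1]$. Then*
$$\mathbb E_tF(U_{t+1})=F(U_t)+t^{-1}\mathcal LF(U_t)+O(Mt^{-3/2}\log t).$$

*Proof.* Since $p_{t,i}=cU_{t,i}^2/t$, we have exactly $\mathbb E_tF(\tilde U)-F(U_t)=t^{-1}\sum_i\mathcal J_iF(U_t)$. By Eq. (2) and Taylor's formula in the coordinates $\log u_i$,
$$F(U_{t+1})-F(\tilde U)=\frac1t\sum_i(1+c\tilde U_i\xi_t)\,\mathsf D_iF(\tilde U)+O(Mt^{-2}\log^2t).$$
The event $\tilde U\ne U_t$ has probability $O(t^{-1}\log^2t)$. Replacing $\tilde U$ by $U_t$ on the right therefore changes the expectation by $O(Mt^{-2}\log^3t)$. Now use Eq. (6). ∎

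## B Integral Tests for a Single Arm

We use Lévy's conditional Borel–Cantelli lemma. It states that if the events $A_n$ are adapted to $(\mathscr G_n)$, then they occur infinitely often almost surely on $\{\sum_n\mathbb P(A_n\mid\mathscr G_{n-1})=\infty\}$.

### B.1 A general criterion

Let $0\le Z_t\le V_t$ be adapted and integrable, with $V_t\ge1$. Assume the following two conditions.

- **(R) Recurrence.** For large $t$, on $\mathcal E_t$, we have $\mathbb E_tV_{t+1}\le(1-\delta/t)V_t+C/t$.
- **(N) Nondegeneracy.** For all $K,z$ there are an integer $R\ge3$ and $\varepsilon>0$ with this property: for large $t$, on $\{V_t\le K\}$, the conditional probability that some $s\in[t,Rt]$ has $Z_s\ge z$ or violates $\mathcal E_s$ is at least $\varepsilon$.

Let $h>0$ be nondecreasing and unbounded. Call round $t$ *admissible* if $t$ is large, $\mathcal E_t$ holds and $h(Z_t)\le\log^2t$. Put $I=\int^\infty dt/(t\,h(\psi(t)))$.

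**Lemma B.1.**

1. *Suppose that $\mathbb E_th(Z_{t+1})\le h(Z_t)+C/t$ in admissible rounds. If $I<\infty$, then almost surely $Z_t<\psi(t)$ eventually.*
2. *Suppose that, for some $z_0$, we have $\mathbb E_th(Z_{t+1})\ge h(Z_t)$ and $h(Z_{t+1})\le2h(Z_t)$ in admissible rounds with $Z_t>z_0$. If $I=\infty$, then almost surely $Z_t\ge\psi(t)$ infinitely often.*

*Proof.* Fix a large $t_0$, and let $\zeta$ be the first $t\ge t_0$ at which $\mathcal E_t$ fails. By Lemma A.4, it suffices to prove the conclusions on $\{\zeta=\infty\}$.

**Return times.** By (R), there are $K$ and $\gamma>0$ such that $t^\gamma V_t$ has nonpositive drift whenever $V_t>K$ and $t_0\le t<\zeta$. Given an integer $R\ge3$, define
$$\sigma_0=\inf\{t\ge t_0:V_t\le K\},\qquad\sigma_{n+1}=\inf\{t\ge R\sigma_n:V_t\le K\}.$$
On $\{\sigma_n<\zeta\}$, condition (R) gives $\mathbb E_{\sigma_n}V_{(R\sigma_n)\wedge\zeta}\le K+CR$. Optional stopping and $V_t\ge1$ then give
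$$\mathbb E(\sigma_{n+1}\wedge\zeta)^\gamma\le C_R\,\mathbb E(\sigma_n\wedge\zeta)^\gamma,\qquad\mathbb E(\sigma_0\wedge\zeta)^\gamma<\infty .$$
By Markov's inequality and Borel–Cantelli, there is a constant $\Gamma$ such that $e^n\le\sigma_n\le e^{\Gamma n}$ eventually, almost surely on $\{\zeta=\infty\}$.

**Part 1.** Take $R=3$ and $H_t=\min\{h(\psi(t)),\log^2t\}$, so that $\sum_t1/(tH_t)<\infty$. Starting from $\sigma_n<\zeta$, every round is admissible until $h(Z_t)\ge H_t$ or $t=\zeta$. By Lemma A.2, the probability of such a crossing before $\zeta$ is at most
$$\frac{h(K)}{H_{\lceil e^n\rceil}}+\sum_{t\ge e^n}\frac C{tH_t}.$$
This tends to zero as $n\to\infty$.

**Part 2.** We may assume $z_0\ge K$. Choose $z_1$ with $h(z_1)\ge2h(z_0)$, and take $R,\varepsilon$ from (N) for the pair $(K,z_1)$. Put $y_n=\psi(e^{\Gamma(n+1)})$. The series $\sum_n1/h(y_n)$ diverges, and it still diverges when restricted to those $n$ with $y_n\ge z_1$ and $h(y_n)\le n^2$.

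Fix such an $n$, and suppose that $Z$ reaches $[z_1,y_n)$ during $[\sigma_n,R\sigma_n]$, before $\zeta$. Continue until $Z\le z_0$, $Z\ge y_n$, or time $\zeta$. This happens no later than $\sigma_{n+1}\wedge\zeta$. Until then the rounds are admissible, and $h(Z)$ is a submartingale bounded by $2h(y_n)$. So it stops above $z_0$ with probability at least $h(z_0)/(2h(y_n))$.

Together with (N), this shows that the event
$$\{\zeta\le\sigma_{n+1}\}\cup\Big\{\max_{\sigma_n\le t\le\sigma_{n+1}}Z_t\ge y_n\Big\}$$
has probability at least $\varepsilon h(z_0)/(2h(y_n))$ given the history at $\sigma_n\wedge\zeta$. By Lévy's lemma, infinitely many of these events occur. On $\{\zeta=\infty\}$ we have $y_n\ge\psi(\sigma_{n+1})$ eventually, which proves the claim. ∎

In both applications we specify $h$ only for large arguments. We extend it to a smooth, positive, nondecreasing function that is constant near zero.

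### B.2 Proof of Theorem 3.2

Drop the index $i$, and take $Z_t=U_t$ and $V_t=U_t+1/U_t$.

**Condition (R).** Eq. (4) gives $\mathcal Lu\le(1+c)u-c\Delta u^2\le C-u$, so Lemma A.5 handles the term $U_t$. For the other term, $1/U_t=cG_t/t$ gives
$$\mathbb E_t\frac1{U_{t+1}}\le\frac t{t+1}\cdot\frac1{U_t}+\frac Ct .$$

**Condition (N).** Suppose that $V_t\le K$ and that the arm is not pulled during $[t,s)$. Lemma A.1 gives $G_s\le G_t+C\sqrt s$, so $1/U_s\le Kt/s+C/\sqrt s$. With $R\ge2Kz$, the level $z$ is therefore reached by time $Rt$ unless the arm is pulled first. Below that level its probability is at most $cz^2/t$. Hence the level is reached with probability at least $(1-cz^2/t)^{Rt}$, which is bounded away from zero.

**The case $\mu_*>0$.** Let $h_\beta(u)=u^{-\beta}e^{\vartheta u}$. As $u\to\infty$, uniformly in $x\in[0,1]$,
$$\frac{h_\beta(T(u,x))}{h_\beta(u)}=e^{-\vartheta x}\Big(1+\frac{\vartheta x^2+\beta x}u+O(u^{-2})\Big).$$
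Substitute this into Eq. (4), and use $\phi(\vartheta)=0$ and $\phi'(\vartheta)=\mu_*-\mathbb E[Xe^{-\vartheta X}]>0$. The definition of $b$ gives
$$\frac{\mathcal Lh_\beta(u)}{cu^2h_\beta(u)}=\frac{(b-\beta)\,\phi'(\vartheta)}u+O(u^{-2}).$$
Thus $h^\pm=h_b\pm h_{b+1/2}$ satisfy $\mathcal Lh^+\le-1$ and $\mathcal Lh^-\ge1$ for large $u$. Both are asymptotic to $h_b$, and $\mathcal Lh^+$ is bounded on bounded sets.

In admissible rounds, $U_t=O(\log\log t)$ and $U_{t+1}\le U_t+Ct^{-1}\log^2t$. Hence $h^\pm(U_{t+1})\le2h^\pm(U_t)$. Lemma A.5 applies with $M=\log^3t$ and has error $o(1/t)$. Apply Lemma B.1(1) to $h^+$ and Lemma B.1(2) to $h^-$, and use Eq. (1).

**The case $\mu_*=0$.** For $h(u)=e^{\gamma cu^2/2}$ with $\gamma>0$, dominated convergence gives
$$\frac{\mathcal Lh(u)}{cu^2h(u)}\to\gamma-\mathbb P(X>0).$$
As above, Lemma B.1(1) applies when $\gamma<\mathbb P(X>0)$, and Lemma B.1(2) applies when $\gamma>\mathbb P(X>0)$. Choose $\psi$ with $h(\psi(t))=(\log t)^{1+\varepsilon}$ in the first case and $h(\psi(t))=\log t$ in the second. Since $h(U_t)=e^{\gamma tp_t/2}$, the claim follows. ∎

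### B.3 Proof of Theorem 3.4

Fix another optimal arm $k$. Let $Z_t=p_{t,j}^{-1/2}$, $Z_t'=p_{t,k}^{-1/2}$ and $V_t=Z_t+Z_t'$. Since $Z_t=\sqrt{c/t}\,G_{t,j}$,
$$Z_{t+1}=\sqrt{\frac t{t+1}}\,Z_t+\sqrt{\frac c{t+1}}\,(\hat\ell_{t,j}-\xi_t), \tag{7}$$
and likewise for $Z'$. Condition (R) follows from Eq. (6).

**Condition (N).** Start with $V_t\le K$. Let $\sigma$ be the first time at which $Z\ge z$ or $Z-Z'\le-K-1$. Before $\sigma$, both $Z$ and $Z'$ are bounded.

By Eq. (7), the increment of $Z-Z'$ in a round $s<\sigma$ is $O(s^{-1/2})$. Its conditional mean is $O(1/s)$ and its conditional second moment is at least $cm_j/(2s)$. Here $m_j>0$ because $\mu_*>0$. For a large constant $\gamma\ge1$, the process $Y=e^{\gamma(Z-Z'+K)}$ therefore has drift at least $\delta/s$ before $\sigma$.

We may assume $Z_t<z$. Then $Y_t\ge1$, and $Y$ is bounded by a constant $C_1$ up to time $\sigma$. At the lower exit, $Y\le1/2$. Optional stopping gives
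$$\mathbb E_t\log(\sigma/t)\le C_1/\delta,\qquad\mathbb P_t(Z_\sigma\ge z)\ge1/(2C_1).$$
Markov's inequality now gives (N) for large $R$.

**Test functions.** Let $\nu=1+1/(cm_j)$ and $h^\pm(z)=z^\nu\pm z^{\nu-1/2}$. In admissible rounds $Z_t=O(\log^2t)$, and Eqs. (6) and (7) give
$$|Z_{t+1}-Z_t|\le\frac{CZ_t^2}{\sqrt t},\qquad\mathbb E_t[Z_{t+1}-Z_t]=\frac{-Z_t/2+O(1)}t,\qquad\mathbb E_t(Z_{t+1}-Z_t)^2=\frac{cm_jZ_t^2+O(1)}t .$$
The last estimate uses $\mathbb E_t\hat\ell_{t,j}^2=m_jZ_t^2$ and $|\xi_t|\le C$. By Taylor's formula, for fixed $\beta>0$,
$$\mathbb E_tZ_{t+1}^\beta-Z_t^\beta=\frac\beta{2t}\Big[cm_j(\beta-\nu)Z_t^\beta+O(Z_t^{\beta-1})\Big].$$
So $h^+(Z_t)$ has negative drift and $h^-(Z_t)$ has positive drift when $Z_t$ is large. Both have drift $O(1/t)$ when $Z_t$ is bounded, and the increment bound gives $h^\pm(Z_{t+1})\le2h^\pm(Z_t)$. Apply Lemma B.1 with $\sqrt\psi$ in place of $\psi$, and note that $\nu/2=\frac12+\frac2{\alpha^2m_j}$. ∎

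## C Simultaneous Fluctuations

### C.1 The limit process

Fix $i\in\mathcal S$ and drop the index. Consider the process on $(0,\infty)$ that follows $\dot u=u+c\mu_*u^2$ and jumps at rate $cu^2$ to $T(u,X)$. Its generator is Eq. (4), and we write $\mathsf P_s$ for its semigroup. Under the map $u\mapsto1/(cu)$, it is the process of Riou and Honda (2026).

Let $V(u)=u+1/u$. Since $\mathcal L(1/u)=c\Delta-1/u$ and $\mathcal Lu\le C-u$, we have $\mathcal LV\le C_0-V$. Hence the process does not explode, and $\mathsf P_sV\le e^{-s}V+C_0$. We need their ergodic theorem with explicit dependence on the starting point, so we include a proof.

**Lemma C.1.** *There is an invariant law $\pi$ with $\|\mathsf P_s(u,\cdot)-\pi\|_{\rm TV}\le CV(u)e^{-\delta s}$.*

*Proof.* We use Harris' theorem (Hairer and Mattingly, 2011). Suppose that a kernel $P$ satisfies $PV\le\gamma V+C_0$ with $\gamma<1$. Suppose also that the measures $P(u,\cdot)$ with $V(u)\le K$ dominate a common nonzero measure, for some $K>2C_0/(1-\gamma)$. Then $P$ has a unique invariant law, and $P^n(u,\cdot)$ is within $C(1+V(u))e^{-\delta n}$ of it in total variation. It therefore suffices to check the domination for $\mathsf P_{s_0}$, for some $s_0\ge1$ and $K=4C_0+2$.

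From any $u\in[1/K,K]$, with probability bounded below, the process flows to $K$ without jumping. This takes a deterministic time of at most $2\log K$.

From $K$, it can flow to a slightly larger value $y$, jump below $K$ with a loss $x\ge\mu/2$, and flow back. This cycle lasts
$$\log\Big(1+\frac x{y+c\mu_*y^2}\Big),$$
which has nonzero derivative in $y$. The return time to $K$ thus has an absolutely continuous component. Consequently, some convolution power of its law dominates a multiple of Lebesgue measure on an interval of length $2\log K+1$.

So there is $s_0$ such that, from every $u\in[1/K,K]$, the process visits $K$ at a stopping time whose law dominates $\varepsilon$ times Lebesgue measure on $[s_0-1,s_0]$. This gives $\mathsf P_{s_0}(u,\cdot)\ge\varepsilon\int_0^1\mathsf P_s(K,\cdot)\,ds$. ∎

**Lemma C.2.** *The law $\pi$ has a continuous positive density $\varpi$, and*
$$\varpi(v)\asymp v\,(\log(1/v))^\kappa\qquad\text{as }v\to0 .$$
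*If $\mu_*>0$, then $\pi([y,y+1])\ge\delta y^{-2}e^{-\vartheta y}$ for all $y\ge1$.*

*Proof.* **Level crossings.** Let $\rho(v,x)=(v+\sqrt{v^2+4vx})/2$, the inverse of $T(\cdot,x)$. It satisfies $\sqrt{vx}\le\rho\le\sqrt{vx}+v$.

Invariance gives $\int\mathcal Lf\,d\pi=0$ whenever $f'$ is smooth and compactly supported. Write $f(u)-f(T(u,x))$ as an integral of $f'$ and apply Fubini's theorem. It follows that $\pi$ has a density satisfying
$$(v+c\mu_*v^2)\,\varpi(v)=\mathbb E\int_v^{\rho(v,X)}cu^2\varpi(u)\,du . \tag{8}$$
The right side is continuous, so we may take $\varpi$ continuous.

If $\varpi(v)=0$, then $\varpi$ vanishes on $[v,\rho(v,\mu/2)]$ and, by iteration, on $[v,\infty)$. This is impossible, because from every starting point the process spends positive expected time above $v$.

**Small values.** Put $g(v)=\varpi(v)/v$ and $L=\log(1/v)$. Eq. (8) says that $g=\mathcal Kg$, where
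$$\mathcal Kg(v)=\frac c{v^2(1+c\mu_*v)}\,\mathbb E\int_v^{\rho(v,X)}u^3g(u)\,du .$$
For small $v$, this positive kernel is supported on $[v,2\sqrt v]$, where $\log(1/u)\in[L/3,L]$. Its total mass is $cm/4+O(\sqrt v)=2^\kappa+O(\sqrt v)$. The part below $\sqrt v/L$ has mass $O(L^{-4})$, and on the rest $\log(1/u)=L/2+O(\log L)$. Hence, for each real $\beta$,
$$\mathcal KL^\beta=2^{\kappa-\beta}L^\beta\big(1+O(L^{-1}\log L)\big).$$
Let $g_\pm=L^\kappa\mp L^{\kappa-1/2}$. It follows that $\mathcal Kg_+<g_+$ and $\mathcal Kg_->g_-$ on some interval $(0,v_0]$. We take $v_0$ so small that both functions are positive on $(0,2\sqrt{v_0}]$.

Choose $C$ with $g<Cg_+$ on $[v_0,2\sqrt{v_0}]$. If equality held somewhere below $v_0$, then at the largest such point $v$,
$$g(v)=\mathcal Kg(v)\le C\,\mathcal Kg_+(v)<Cg_+(v),$$
a contradiction. So $g<Cg_+$ on $(0,v_0]$. The same argument gives $g>\delta g_-$.

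**Large values.** Multiply Eq. (8) by $e^{\vartheta v}$ and integrate over $(0,y)$. We have $T(u,x)\ge u-x$, and $\phi(\vartheta)=0$ gives $\mathbb E\int_{u-X}^ue^{\vartheta v}dv=\mu_*e^{\vartheta u}$. The right side is therefore at most $\int_0^{y+1}c\mu_*u^2e^{\vartheta u}\varpi(u)\,du$. After cancellation,
$$\int_0^yve^{\vartheta v}\varpi(v)\,dv\le c\mu_*\int_y^{y+1}u^2e^{\vartheta u}\varpi(u)\,du .$$
The left side is bounded away from zero for $y\ge1$. ∎

### C.2 Comparison with the algorithm

Let $\mathcal C$ be the class of smooth functions on $(0,\infty)$ that are constant near zero and vanish for large arguments. Each $\mathcal L_i$ maps $\mathcal C$ into itself, because $u-1\le T(u,x)\le u$.

Fix $\chi\in\mathcal C$ with values in $[0,1]$, and a set $A\subseteq\mathcal S$. We use test functions
$$F(u)=\prod_{i\in A}\chi(u_i/v_i).$$
For functions of several coordinates, $\mathsf P_s$ and $\pi$ refer to independent limit processes, one for each arm.

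**Lemma C.3.** *For large $t$, all $t'\in[t,t^3]$ and all $v_i\in(0,\log t]$,*
$$\big|\mathbb E_tF(U_{t'})-\mathsf P_{\log(t'/t)}F(U_t)\big|\le t^{-1/3}+\mathbb P_t(\mathcal B_t).$$

*Proof.* **Regularity.** Consider one coordinate. For $f\in\mathcal C$, Dynkin's formula gives $\partial_s\mathsf P_sf=\mathsf P_s\mathcal Lf$. Let $g=\mathsf P_sf$, and let $u_\varepsilon$ be the flow from $u$ after time $\varepsilon$.

The Markov property gives $\mathsf P_{s+\varepsilon}f(u)=g(u_\varepsilon)+O(\varepsilon)$, locally uniformly in $u$. So $g$ is locally Lipschitz, and the same holds for $\mathsf P_s\mathcal Lf$. Separating the cases of zero, one and several jumps now gives
$$\mathsf P_{s+\varepsilon}f(u)=g(u_\varepsilon)+\varepsilon\mathcal Jg(u)+o(\varepsilon).$$
Thus $g$ has a continuous right derivative. It is therefore $C^1$, and
$$(1+c\mu_*u)\,\mathsf D\mathsf P_sf=\mathsf P_s\mathcal Lf-\mathcal J\mathsf P_sf . \tag{9}$$

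Since $\mathsf D\log T\in[1,2]$, the supremum norms on any interval $(0,B]$ satisfy
$$\|\mathcal Jg\|\le CB^2\|g\|,\qquad\|\mathsf D\mathcal Jg\|\le CB^2(\|g\|+\|\mathsf Dg\|).$$
Take $f=\chi(\cdot/v_i)$. Its $\mathsf D$-derivatives are bounded independently of $v_i$, so $\mathcal Lf$ and $\mathcal L^2f$ are bounded by $(\log t)^C$. Apply Eq. (9) to $f$ and to $\mathcal Lf$, and then differentiate it once for $f$. This bounds $\mathsf D\mathsf P_sf$, $\mathsf D^2\mathsf P_sf$, $\partial_s\mathsf P_sf$ and $\partial_s^2\mathsf P_sf$ by $(\log t)^C$ on $(0,4\log t]$, uniformly in $s$.

**Telescoping.** Let $\Phi_n=\mathsf P_{\log(t'/n)}F$ for $t\le n\le t'$. This is a product of the one-coordinate functions just considered. By Eq. (9) and Taylor's formula in time,
$$\Phi_n=\Phi_{n+1}+n^{-1}\mathcal L\Phi_{n+1}+O\big(n^{-2}(\log t)^C\big).$$
On $\mathcal E_n$, Lemma A.5 therefore gives
$$|\mathbb E_n\Phi_{n+1}(U_{n+1})-\Phi_n(U_n)|\le n^{-3/2}(\log t)^C .$$
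Sum these bounds up to time $t'$ or the first failure of $\mathcal E_n$. The total is at most $t^{-1/3}$. The stopped value lies in $[0,1]$ and equals $F(U_{t'})$ outside $\mathcal B_t$. ∎

Let $t_n=\lceil e^n\rceil$, and define
$$\mathcal G_k=\Big\{Q_{t_k}\le\sqrt k,\ \ \min_{i\in\mathcal S}U_{t_k,i}\ge k^{-2}\Big\}.$$
Almost surely, $\mathcal G_k$ holds eventually. The first condition follows from Lemma A.4(2). The second follows from Markov's inequality and Borel–Cantelli, since $\mathbb E[1/U_{t,i}]=c\,\mathbb EG_{t,i}/t\le C$.

Combining Lemmas A.4(3), C.1 and C.3, we obtain for large $k$ and $v_i\le k$,
$$\big|\mathbb E_{t_k}F(U_{t_n})-\pi(F)\big|\le k^{-3}\quad\text{on }\mathcal G_k,\qquad k+\log^2k\le n\le2k . \tag{10}$$

### C.3 Proof of Theorem 3.1

Letting $a\uparrow\vartheta$ in Lemma A.4(2) shows that the sequence is bounded and that its limit points lie in the stated simplex.

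Conversely, fix $x$ with positive coordinates and $\langle\vartheta,x\rangle<\gamma<1$, and fix $\varepsilon\in(0,1)$. Let $\chi$ be supported in $[1-\varepsilon,1+\varepsilon]$ and equal to one near $1$. Starting from a large $n_1$, define $n_{j+1}=n_j+\lceil\log^2n_j\rceil$. Let $F_j$ be the test function with $A=\mathcal S$ and $v_i=x_i\log n_j$.

Lemma C.2 and Eq. (10) give, for large $j$,
$$\mathbb P_{t_{n_{j-1}}}\big(F_j(U_{t_{n_j}})>0\big)\ge n_j^{-\gamma}\qquad\text{on }\mathcal G_{n_{j-1}} .$$
These lower bounds are not summable. By Lévy's lemma, there is almost surely a limit point within relative error $\varepsilon$ of $x$. Let $x$ range over a countable dense set and let $\varepsilon\to0$. Since the set of limit points is closed, it is the whole simplex.

Finally, $tr_t=c\sum_i\Delta_iU_{t,i}^2$ by Eq. (1), and $\sqrt tB_t=\alpha Q_t+o(1)$ almost surely by Eq. (3). Both $\sum_i\Delta_ix_i^2$ and $\sum_ix_i$ are convex, so they are maximized at vertices of the simplex. This gives the two constants. ∎

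### C.4 Proof of Theorem 3.3

Put $v(t)=(c\psi(t))^{-1/2}$ and
$$q(v)=v^{2|A|}(\log(1/v))^{\kappa_A}.$$
The function $q$ is increasing near zero. By Eq. (1), the event in the theorem is that $\max_{i\in A}U_{t,i}\le v(t)$ infinitely often. The integral converges exactly when $\sum_nq(v(t_n))$ does.

**Convergence.** Suppose that $U_{t,i}\le v(t)$ for some $t\in[t_{n-1},t_n]$, with $n$ large. Since $G_{\cdot,i}$ falls by at most $C$ per round,
$$G_{t_n,i}\ge\frac{t_n}{3c\,v(t_{n-1})}-Ct_n,\qquad\text{and hence}\qquad U_{t_n,i}\le4v(t_{n-1}).$$
Let $\chi$ equal one on $(0,1]$ and vanish on $[2,\infty)$. Let $F_n$ be the test function with $v_i=4v(t_{n-1})$. By Lemma C.2 and Eq. (10) with $k=\lceil n/2\rceil$,
$$\mathbb E\big[F_n(U_{t_n})\mathbf 1_{\mathcal G_k}\big]\le Cq(v(t_{n-1}))+Cn^{-3}.$$
This is summable. So almost surely $F_n(U_{t_n})=1$ for only finitely many $n$, as required.

**Divergence.** Let $k$ range over large powers of two. Choose $v_k\le v(t_{2k})$ with
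$$q_k:=q(v_k)=\min\{q(v(t_{2k})),1/k\}.$$
By Cauchy condensation, $\sum_kkq_k=\infty$. This remains true after discarding those $k$ with $q_k<k^{-2}$. For the remaining $k$, we have $k^{-C}\le v_k\le k^{-\delta}$.

Let $\chi$ be supported in $[1/2,1]$ and equal to one on $[2/3,3/4]$. Let $F$ be the test function with all scales equal to $v_k$, and put
$$N=\sum_{3k/2<n\le2k}F(U_{t_n}).$$
We work on $\mathcal G_k$. Lemma C.2 and Eq. (10) give $\mathbb E_{t_k}N\asymp kq_k$.

For the second moment, take $n<n'$ in the sum and put $s=\log(t_{n'}/t_n)>\log2$. Lemmas C.3 and A.4(3) give
$$\mathbb E_{t_k}\big[F(U_{t_n})F(U_{t_{n'}})\big]\le\mathbb E_{t_k}\big[F(U_{t_n})\,\mathsf P_sF(U_{t_n})\big]+Ce^{-\delta k}.$$
It remains to bound $\mathsf P_sF(u)$ when $u_i\in[v_k/2,v_k]$ for all $i\in A$. There are two cases.

- If $n'-n\ge\log^2k$, Lemma C.1 gives $\mathsf P_sF(u)\le\pi(F)+Cv_k^{-1}e^{-\delta s}\le Cq_k$.
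- Otherwise, fix $i\in A$. The flow carries $u_i$ above $v_k$ within time $s$. For this coordinate to be at most $v_k$ at time $s$, some jump must land in $(0,v_k]$. Such a jump starts below $2\sqrt{v_k}$, where the jump rate is at most $4cv_k$. Hence $\mathsf P_sF(u)\le4cv_ks$.

The bounds in the second case sum over $n'$ to at most $Cv_k\log^4k\le1$. Since $F\le1$ and $1/k\le kq_k\le1$,
$$\mathbb E_{t_k}N^2\le C(1+kq_k)\,\mathbb E_{t_k}N+Ck^2e^{-\delta k}\le Ckq_k .$$
By Cauchy–Schwarz, $\mathbb P_{t_k}(N>0)\ge\delta kq_k$ on $\mathcal G_k$.

The event $\{N>0\}$ is determined by time $t_{2k}$, so Lévy's lemma shows that it occurs for infinitely many $k$ almost surely. Each occurrence gives a time $t_n\in(t_k,t_{2k}]$ with $\max_{i\in A}U_{t_n,i}\le v_k\le v(t_n)$. ∎
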